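# How Many Optima Bivariate Models Can Represent: Paths, Trees, and Bipartite Vertex Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimation-of-distribution algorithm (EDA) can store far more optima in its probabilistic model than in any population. Doerr and Krejca demonstrated this for the algorithm MIMIC on one test function. They asked whether MIMIC is hindered by arranging its dependencies along a path instead of a tree, and whether it also builds good models for vertex cover on bipartite graphs.

We answer both questions with respect to what the models can represent. Say that a model over bit strings of length $n$ *reaches* $N$ optima if, after excluding any fewer than $N$ of them, it still samples an optimum with inverse-polynomial probability. We prove for every fitness function that if a tree model reaches $N\ge 2^{\omega(\log^3 n)}$ optima, then a path model reaches $N^{\Omega(1/\log\log n)}$. For $N=2^{\Omega(n)}$, it reaches $N^{\Omega(1)}$. The first exponent is optimal up to a factor of $O(\log\log\log\log n)$, so trees can be superpolynomially stronger than paths.

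For every bipartite graph with $N$ minimum vertex covers, and for every submodular function with $N$ minimizers, some path model samples $N^{\Omega(1/\log\log n)}$ optima uniformly. This exponent is optimal up to a constant factor, even for tree models. Our limitations hold for every update rule. Our positive results show that suitable models exist; we do not claim that MIMIC's update rule finds them.

## 1. Introduction

Many optimization problems have a large number of optimal solutions, and a user often wants to choose among them. Estimation-of-distribution algorithms (EDAs) are attractive for this purpose, because they return a probability distribution. A distribution with few parameters can spread its mass over exponentially many optima. How far this goes depends on the dependencies that the model can express.

Doerr and Krejca [7] study this effect on the function EqualBlocksOneMax (EBOM), which counts the indices $j$ with $x_{2j-1}=x_{2j}$ and has $2^{n/2}$ optima. Their experiments show that *mutual-information-maximizing input clustering* (MIMIC; [5]) builds a model that behaves much like an ideal one. They also prove that a univariate model with inverse-polynomial success probability is concentrated on a Hamming ball of logarithmic radius.

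Their article ends with two questions. The first is whether good models are also obtained on more complicated problems, for which they propose vertex cover on bipartite graphs. The second is whether it hurts that MIMIC only uses a path, whereas other bivariate EDAs [1, 17] use trees or forests.

Earlier comparisons of paths and trees concern the task of fitting a given distribution. Chow and Liu [4] show that the best tree can be computed efficiently, whereas Meek [15] shows that finding the best path is NP-hard. This does not tell how many optima either class can hold, since a model is free to ignore most optima and to cover a convenient subset. Lehre and Nguyen [13] compare MIMIC experimentally with a univariate EDA on a deceptive function; see also the survey by Doerr and Neumann [8].

The minimum vertex covers of a bipartite graph have a classical lattice structure [9], which Wild [18] uses to list them in compressed form. Together with Dilworth's theorem [6], this structure yields a path model for $N^{\Omega(1/\log n)}$ of the $N$ covers. We know of no better general bound. The closest combinatorial work is by Fox and Pham [11], who show that every partial order contains many large sets that are either totally ordered or mutually incomparable. Their bounds are in terms of the number of elements, whereas we need bounds in terms of the number of optima.

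We show that the same doubly logarithmic term governs both questions. For every fitness function over bit strings, a tree model that reaches $N\ge2^{\omega(\log^3n)}$ optima can be replaced by a path model that reaches $N^{\Omega(1/\log\log n)}$ optima (Theorem 1). The loss in the exponent is necessary up to a factor of $O(\log\log\log\log n)$ (Theorem 2). If $N$ is exponential, then the loss is constant. In this regime, we also obtain a converse to the observation in [7]: a bivariate model reaches exponentially many optima only if the optima occupy an inverse-polynomial fraction of an EBOM-like set with linearly many blocks.

For bipartite graphs with $N$ minimum vertex covers, we determine the number of covers that can be guaranteed as $N^{\Theta(1/\log\log n)}$, for paths and trees alike (Theorems 3 and 4). In particular, there are bipartite graphs on which no bivariate EDA comes close to an ideal model, whatever its parameters and its run time.

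Like the theorem in [7], our results are statements about models. We do not analyze the dynamics of MIMIC.

In Section 2, we define the reach of a model. We state and discuss our results in Section 3, prove them in Section 4, and conclude in Section 5.

### 1.1. Types of Models

A *model* is a probability distribution on $\{0,1\}^n$. A *bivariate model*, or *tree model*, is given by a rooted forest on the $n$ positions and a probability table for each position. Roots are sampled independently. Every other bit is sampled according to its table, given the value of its parent.

A *path model* is a bivariate model whose forest is a directed path. In a *univariate model*, all bits are independent. We allow arbitrary table entries in $[0,1]$. A model *respects the borders* if all entries lie in $[\frac1n,1-\frac1n]$, as in the version of MIMIC in [7].

## 2. Preliminaries

In this section, we introduce our measure of model quality, the path models that we construct, and the structure of minimum vertex covers.

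### 2.1. Notation

Throughout, $n\ge2$, and $\log$ is the binary logarithm. For $r\ge1$, let
$$\ell(r)=\log\log(4r)\ge1 .$$
We identify a bit string with the set of positions of its ones. The letter $S$ denotes the set of optima of a fitness function. Every nonempty subset of $\{0,1\}^n$ arises in this way. Constants hidden in asymptotic notation are absolute unless stated otherwise.

### 2.2. The Reach of a Model

For a model $P$ and $\delta\in(0,1]$, the *reach of $P$ on $S$ at rate $\delta$* is
$$R_\delta(P,S)=\min\{|A| : A\subseteq\{0,1\}^n,\ P(S\setminus A)<\delta\}.$$
As long as fewer than $R_\delta(P,S)$ optima have been seen, the next sample is a new optimum with probability at least $\delta$. Thus, the reach combines the two criteria of [7]: a good model samples optima often, and it rarely repeats them.

On EBOM, the ideal model of [7] has reach $\Theta(2^{n/2})$ at rate $1/2$. The theorem in [7] bounds the reach of univariate models at inverse-polynomial rates by $n^{O(\log n)}$.

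We say that $P$ is *$(\delta,\theta)$-spread on $S$* if $P(\{x\in S:P(x)\le\theta\})\ge\delta$.

**Lemma 1.** *Let $P$ be a model, let $\delta\in(0,1]$, and let $\eta,\theta>0$.*

*(a) If $P$ is $(\delta+\eta,\theta)$-spread on $S$, then $R_\delta(P,S)\ge\eta/\theta$.*

*(b) It holds that $R_\delta(P,S)\le\big(\sum_{x\in S}\sqrt{P(x)}\big)^2/\delta$.*

*(c) Let $P$ be bivariate, and let $P'$ arise by restricting all table entries to $[\frac1n,1-\frac1n]$. Then $P'(x)\ge P(x)/4$ for all $x$. Hence $R_{\delta/4}(P',S)\ge R_\delta(P,S)$.*

*Proof.* For (a), removing at most $\eta/\theta$ strings of probability at most $\theta$ removes a mass of at most $\eta$.

For (b), let $q_1\ge q_2\ge\dots$ be the probabilities of the elements of $S$, let $Z=\sum_i\sqrt{q_i}$, and assume $N=R_\delta(P,S)\ge1$. Then $\delta\le\sum_{i\ge N}q_i\le\sqrt{q_N}\,Z\le Z^2/N$.

For (c), each of the $n$ factors of $P(x)$ is multiplied by at least $1-\frac1n$, and $(1-\frac1n)^n\ge\frac14$. ∎

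### 2.3. Chain Models and Block Cubes

A model is a *chain model* if, after complementing a fixed set of positions, the positions split into independent groups such that the possible values on each group are totally ordered by inclusion.

A *block cube of dimension $k$* is the set of the $2^k$ strings obtained from a fixed string by flipping any selection of $k$ given disjoint nonempty blocks. The optima of EBOM form a block cube of dimension $n/2$. Univariate models and uniform distributions on block cubes are chain models.

**Lemma 2.** *Every chain model is a path model.*

*Proof.* Complementing positions preserves path models. Sort each group such that all its possible values have the form $1\cdots10\cdots0$. Within a group, a $0$ determines the next bit, and a $1$ determines all earlier bits. In both cases, the earlier bits give no further information about the next bit. Concatenating the independent groups yields a path model. ∎

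### 2.4. Lattices of Optima

We call $S$ a *lattice* if, after complementing a fixed set of positions, it is closed under union and intersection. The minimizers of a submodular function form a lattice.

So do the minimum vertex covers of a bipartite graph. Given two of them, take their union on one side and their intersection on the other, and vice versa. This yields two covers of the same total size, so both are minimum. Complementing one side proves the claim.

A *downset* of a partial order is a subset that contains, with each element, all smaller ones. Every lattice can be viewed as the family of all downsets of a partial order $\Pi$ with at most $n$ elements [2]. To see this, perform the complementation, delete the positions that are constant on $S$, and identify positions that always agree. Let $a\le c$ if every member of $S$ containing $c$ contains $a$. Then all members are downsets. Conversely, $\emptyset$ and the sets $\{a:a\le c\}$ are intersections of members, and every downset is a union of these.

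## 3. Results

We first compare paths with trees on arbitrary fitness functions. Then we turn to vertex covers.

### 3.1. Paths versus Trees

**Theorem 1.** *There is a constant $C$ with the following property. Let $S\subseteq\{0,1\}^n$, let $\delta\in(0,1]$, let $P$ be a bivariate model, and let $N=R_\delta(P,S)$. Assume that $\log N\ge C\log^2(n)\log(2/\delta)$, and let $\ell=\ell(n/\log N)$.*

*(a) There is a path model $Q$ that respects the borders and satisfies*
$$R_{\delta/(C\ell)}(Q,S)\ge N^{1/(C\ell)}.$$

*(b) There is a block cube of dimension at least $\log N/\big(C\log(4n/\log N)\big)$ of which a fraction of at least $\delta/C$ belongs to $S$.*

Note that $\ell\le\log\log(4n)$, and that $\ell$ is bounded if $N=2^{\Omega(n)}$. Together with Lemmas 1 and 2, this gives the following characterization.

**Corollary.** *For a sequence of sets $S\subseteq\{0,1\}^n$, the following are equivalent.*

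1. *A bivariate model has reach $2^{\Omega(n)}$ on $S$ at an inverse-polynomial rate.*
2. *A path model that respects the borders has reach $2^{\Omega(n)}$ on $S$ at an inverse-polynomial rate.*
3. *The set $S$ contains an inverse-polynomial fraction of a block cube of dimension $\Omega(n)$.*

Our second result shows that the exponent in Theorem 1(a) cannot be a universal constant.

**Theorem 2.** *There is a constant $C$ with the following property. Let $L\ge1$ be an integer, let $b=\lceil64\ln(32(L+1))\rceil$, and let $n\ge2b^{L+1}4^{b^L}$. There are a set $S\subseteq\{0,1\}^n$ and a bivariate model $P$ such that $N=R_{1/2}(P,S)$ satisfies $\log N\ge n/(8\cdot4^{b^L})$, while every path model $Q$ and every $\delta\in(0,1]$ satisfy*
$$R_\delta(Q,S)\le N^{C/L}/\delta .$$

For large $n$, we may choose $L=\lfloor\log\log n/(2\log\log\log\log n)\rfloor$, since then $b^L\le(\log n)^{1/2+o(1)}$. The tree model has reach $N=2^{n^{1-o(1)}}$, whereas at inverse-polynomial rates, every path model has reach at most
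$$N^{O(\log\log\log\log n/\log\log n)} .$$

### 3.2. Vertex Covers of Bipartite Graphs

The next two results compare a model with the set of *all* optima.

**Theorem 3.** *There is a constant $C$ such that every lattice $S\subseteq\{0,1\}^n$ of size $N\ge2$ has a subset of size at least*
$$N^{1/(C\,\ell(n/\log N))}$$
*whose uniform distribution is a path model. This applies to the minimum vertex covers of a bipartite graph and to the minimizers of a submodular function.*

By Lemma 1(c), imposing the borders reduces the probability of each of these optima by a factor of at most $4$.

**Theorem 4.** *For all sufficiently large $n$ and every integer $L$ with $1\le L\le\frac12\log\log n$, there is a bipartite graph on $n$ vertices with the following property. Its set $S$ of minimum vertex covers has a size $N$ with $\log N\ge n/(4\cdot8^{2^L})$, and every bivariate model $P$ and every $\delta\in[2^{-\sqrt n},1]$ satisfy*
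$$R_\delta(P,S)\le N^{7/(L+1)}.$$

For these graphs, $\ell(n/\log N)\le L+3$. Hence, the exponent in Theorem 3 is optimal up to a constant factor, even if trees are allowed.

### 3.3. Discussion

Going from univariate models to paths can increase the reach from quasi-polynomial to exponential [7]. By the corollary, going from paths to trees never has this effect. Moreover, independently flipped blocks, which are the mechanism behind EBOM, are present whenever a bivariate model has exponential reach.

Nonetheless, there is no universal polynomial relation between paths and trees, nor between bivariate models and the number of minimum vertex covers. These separations are asymptotic, and we make no attempt to optimize the constants.

## 4. Theoretical Analyses

We use the Chernoff bound $\Pr[G<(1-\eta)\mathrm E[G]]\le\exp(-\eta^2\mathrm E[G]/2)$, valid for binomially distributed $G$ and $\eta\in(0,1)$ [3, 12]. We also need the following standard variant for dependent trials.

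**Lemma 3.** *Let $Z_1,\dots,Z_k$ be $\{0,1\}$-valued random variables adapted to a filtration. Let $q_i$ be the conditional expectation of $Z_i$ given the past, let $Z=\sum_iZ_i$, and let $\Lambda=\sum_iq_i$. For all $\tau\ge0$,*
$$\Pr[Z\ge2\Lambda+\tau]\le2^{-\tau}\qquad\text{and}\qquad\Pr[\Lambda\ge2Z+2\tau]\le2^{-\tau}.$$

*Proof.* The conditional expectations of $2^{Z_i}$ and $2^{-Z_i}$ are $1+q_i\le2^{2q_i}$ and $1-q_i/2\le2^{-q_i/2}$. Hence $\mathrm E[2^{Z-2\Lambda}]\le1$ and $\mathrm E[2^{\Lambda/2-Z}]\le1$. Apply Markov's inequality. ∎

### 4.1. From Trees to Paths

We obtain a path model by revealing part of the randomness of the tree model. Let $Y$ be a random string, let $I$ be the revealed information, and let $Q_I$ be the conditional law of $Y$ given $I$. By averaging,
$$\Pr[Y\in E\text{ and }Q_I(Y)\le\theta]\ge\delta\quad\Longrightarrow\quad\text{some }Q_I\text{ is }(\delta,\theta)\text{-spread on }E.\tag{1}$$

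We first treat *percolation* on a rooted forest. Each node is *open* with probability $p$ and *closed* otherwise, independently of the others. A node is *visited* if all its proper ancestors are open. The *cluster* $Y$ is the set of visited open nodes, viewed as a bit string. A *cut* is a visited closed node. Note that $Y$ determines the cuts.

**Lemma 4.** *Let $0<p\le1/2$. Let $E$ be a set of clusters with at least $m$ nodes each, where $\Pr[Y\in E]\ge\delta>0$ and $m\ge8\log(2/\delta)$. Then some chain model is $(\delta/4,p^{m/32})$-spread on $E$. For $p=1/2$, it can be chosen uniform on a block cube.*

*Proof.* Reveal the states of the roots. Then process the nodes from top to bottom, revealing at each node the states of its children. A node with $d$ children has an even number of open children with probability $(1+(1-2p)^d)/2\ge1/2$.

Let $Z$ count the nodes of $Y$ with an even number of open children. By Lemma 3, $Z>|Y|/4-\log(2/\delta)$ except with probability at most $\delta/2$. Thus, with probability at least $\delta/2$, we have $Y\in E$ and $Z\ge m/8$.

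A forest has at least as many leaves as nodes with two or more children. In the above event, $Y$ therefore has at least $m/16$ leaves. Hence, we can fix a parity such that, with probability at least $\delta/4$, we have $Y\in E$ and at least $m/32$ leaves of $Y$ have a depth of this parity.

Call a node *active* if its depth has the chosen parity and all its children are closed. Activity depends only on nodes of the other parity. Let $I$ reveal the states of all inactive nodes. Given $I$, the active nodes are still independently open with probability $p$.

The state of an active node affects no bit of $Y$ but its own, because its children are closed. Hence $Q_I$ is univariate, and each bit is either constant or $1$ with probability $p$. Every leaf of $Y$ of the chosen parity is a bit of the second kind. Thus $Q_I(Y)\le p^{m/32}$ in the above event, and (1) applies. For $p=1/2$, the model $Q_I$ is uniform on a block cube. ∎

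If closed nodes are rare, a different argument is needed.

**Lemma 5.** *Let $p=1-\varepsilon$, where $\varepsilon=1/2$ or $0<\varepsilon\le2^{-28}$. Let $E$ be a set of clusters with at least $m$ cuts each, where $\Pr[Y\in E]\ge\delta>0$ and $m\ge48\log(4/\delta)$. Then some chain model is $(\delta/12,\varepsilon^{m/192})$-spread on $E$. For $\varepsilon=1/2$, it can be chosen uniform on a block cube.*

*Proof.* Let $c$ be the number of cuts, let $V=c+|Y|$ be the number of visited nodes, and let $\tau=\log(4/\delta)\le m/48$. In each use of Lemma 3, we reveal the nodes from top to bottom.

Let $\varepsilon=1/2$. Except with probability at most $\delta/4$, we have $V/2<2|Y|+2\tau$. For $Y\in E$, this implies $|Y|\ge m/6$. Lemma 4, with $m/6$ and $\delta/2$, proves the claim.

Now let $\varepsilon\le2^{-28}$ and $r=\varepsilon^{-1/4}\ge128$. A node is *low* if its subtree has at most $r^2/2$ nodes, and *high* otherwise. Join every high node that has exactly one high child to this child. This partitions the high nodes into downward paths, which we call *segments*. A segment is *long* if it has at least $r$ nodes, and *short* otherwise.

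*Few cuts lie in short segments.* Consider the forest of all segments whose first node is visited. Each of its inner vertices has at least two children. For its leaves, the subtrees of the first nodes are disjoint and have more than $r^2/2$ nodes each. Each of these subtrees contains a cut or is entirely visited. Thus, the forest has at most $2(c+2V/r^2)$ segments, and at most $2rc+4V/r$ visited nodes lie in short segments.

Apply Lemma 3 to all cuts and to the cuts in short segments. Except with probability at most $\delta/2$, we have $\varepsilon V<2c+2\tau$, and fewer than $2\varepsilon(2rc+4V/r)+\tau$ cuts lie in short segments. If also $Y\in E$, then $\varepsilon V\le3c$, and the second bound is at most $28c/r+\tau\le c/2$.

Consequently, with probability at least $\delta/2$, we have $Y\in E$ and at least $m/2$ cuts are low or lie in long segments. Hence, one of the following two cases holds.

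*Case 1: with probability at least $\delta/4$, we have $Y\in E$ and at least $m/4$ cuts are low.* Generate the states by marking each node independently with probability $\sqrt\varepsilon$ and closing each marked node with probability $\sqrt\varepsilon$. Call a marked low node *active* if it has no marked low proper ancestor. Let $I$ reveal all marks and the states of all inactive nodes.

The subtrees of the active nodes are disjoint. Given $I$, the cluster is fixed outside of them. On each of them, it is empty or equal to one fixed set, depending only on the state of the active node. Thus $Q_I$ is a chain model, and each active cut contributes a factor of $\sqrt\varepsilon$ to $Q_I(Y)$.

Given all states, an open node is marked with probability $(\sqrt\varepsilon-\varepsilon)/(1-\varepsilon)\le r^{-2}$. A low cut is marked and has fewer than $r^2/2$ low proper ancestors, all of which are open. It is therefore active with probability at least $1/2$. By Markov's inequality, at least a quarter of the low cuts are active with probability at least $1/3$. Overall, $Y\in E$ and $Q_I(Y)\le\varepsilon^{m/32}$ with probability at least $\delta/12$, and (1) applies.

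*Case 2: with probability at least $\delta/4$, we have $Y\in E$ and at least $m/4$ cuts lie in long segments.* Let $I$ reveal the states of all low nodes and, for each segment, whether it contains a closed node. This determines which segments contain a cut. Each of them contains exactly one, and the locations of these cuts are independent given $I$.

The subtrees of the first nodes of these segments are disjoint, and the cluster is fixed outside of them. On each of them, the cluster is a function of the location of the cut, and it grows when the cut moves down. Thus $Q_I$ is a chain model.

In a long segment, each location has a conditional probability of at most
$$\frac{\varepsilon}{1-(1-\varepsilon)^r}\le\frac2r\le\varepsilon^{1/8}.$$
Hence $Y\in E$ and $Q_I(Y)\le\varepsilon^{m/32}$ with probability at least $\delta/4$, and (1) applies. ∎

We now reduce general bivariate models to percolation. The reduction is a variant of the familiar percolation representation of Markov chains on trees; see, for example, [10]. For $w\ge1$, a position $v$ is a *$w$-surprise* of $x$ if the table of $v$ assigns a probability of at most $2^{-w}$ to $x_v$, given the value of its parent in $x$.

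**Lemma 6.** *Let $X$ be sampled from a bivariate model, and let $w\ge1$. Assume that with probability at least $\delta>0$, the sample lies in $S$ and has at least $m$ $w$-surprises, where $m\ge192\log(16/\delta)$. Then some chain model is $(\delta/48,\,2^{-mw/2^{15}})$-spread on $S$. For $w=1$, it can be chosen uniform on a block cube.*

*Proof.* Let $\varepsilon=2^{-w}$ if $w\ge28$, and let $\varepsilon=1/2$ otherwise. Then $2^{-w}\le\varepsilon\le2^{-w/28}$.

Let $\alpha_v$ and $\beta_v$ be the probabilities of a $1$ at $v$ when its parent is $0$ and $1$, respectively. For a root, let $\alpha_v=\beta_v$, and regard the parent value as $1$. By complementing positions from top to bottom, we may assume that $\alpha_v\le\beta_v$ for all $v$.

Classify the surprises by the value of the parent and their own value. For one of the four classes, with probability at least $\delta/4$, the sample lies in $S$ and has at least $m/4$ surprises of this class. Call this event $F$. Complementing all positions preserves $\alpha_v\le\beta_v$, so we may assume that the parent value of the class is $1$. Let $s$ be its own value.

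We generate the sample as
$$X_v=(X_{\mathrm{parent}(v)}\vee A_v)\wedge B_v$$
from independent bits with $\Pr[B_v=1]=\beta_v$ and $\Pr[A_v=1]=\alpha_v/\beta_v$, where $0/0=0$.

If $\Pr[B_v=s]\le\varepsilon$, we generate $B_v$ in two stages. First, $v$ is declared *free* with probability $\Pr[B_v=s]/\varepsilon$. If $v$ is free, then $B_v=s$ with probability exactly $\varepsilon$. If it is not, then $B_v=1-s$. Positions with $\Pr[B_v=s]>\varepsilon$ are never free.

Reveal all $A_v$, the set of free positions, and $B_v$ for all positions that are not free. Fix an outcome under which $F$ has a conditional probability of at least $\delta/4$.

The *stem* of $v$ is the upward path from $v$ to the first position $u$, possibly $v$, that is a root or has $A_u=1$. The bit $X_v$ is the conjunction of the bits $B_u$ on its stem. Form a forest from the free positions whose stem contains no revealed bit $B_u=0$, where the parent of a node is the next free position on its stem. Declare a node $u$ open if $B_u=1$.

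On this forest, $X$ is the cluster $Y$ of a percolation with $p=\varepsilon$ if $s=1$, and with $p=1-\varepsilon$ if $s=0$. Every other bit of $X$ is constant or a copy of a bit of $Y$. Hence, the map from $Y$ to $X$ is injective and preserves chain models and block cubes.

A surprise $v$ of the chosen class has parent value $1$ and $B_v=s$. It is therefore free, belongs to the forest, and is visited. Apply Lemma 4 if $s=1$ and Lemma 5 if $s=0$ to the set of clusters corresponding to $F$, with parameters $m/4$ and $\delta/4$. The resulting model is $(\delta/48,\varepsilon^{m/768})$-spread on $S$, and $28\cdot768\le2^{15}$. ∎

It remains to show that a large reach forces many surprises on one of only $O(\ell)$ scales.

*Proof of Theorem 1.* Let $h=\log N$ and $K=\lceil\ell\rceil+1$. Then
$$K+1\le4\ell,\qquad 2^K\le4\cdot2^\ell,\qquad n2^{-2^K}\le h/16 .$$
Let $\sigma_w(x)$ be the number of $w$-surprises of $x$, and let $W(x)=\sum_{k=0}^K2^k\sigma_{2^k}(x)$. We claim that a sample $X$ of $P$ satisfies
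$$\Pr[X\in S\text{ and }W(X)\ge h/16]\ge\delta/2.\tag{2}$$

For each position and parent value, designate one outcome of probability at most $1/2$ as *rare*. Let $Z(x)\le W(x)$ be the number of rare outcomes in $x$. Let $\Lambda(x)$ be the sum, over all positions, of the probability of the rare outcome given the parent value in $x$. Let $P'$ arise from $P$ by raising all probabilities of rare outcomes below $2^{-2^K}$ to this value.

Consider a rare outcome in $x$, and let $k\le K$ be maximal such that it is a $2^k$-surprise. It contributes at most $2^{k+1}$ to $\log(1/P'(x))$ and at least $2^k$ to $W(x)$. For the other outcomes, we use that $-\log(1-q)\le2q$ for $q\le1/2$. This gives
$$\log(1/P'(x))\le2W(x)+2\Lambda(x)+h/8.$$

Let $\tau=\log(2/\delta)\le h/16$, and let $A$ be the set of all $x$ with $W(x)<h/16$ and $\Lambda(x)<2Z(x)+2\tau$. On $A$, we have $P'(x)\ge2^{-3h/4}$. Thus $|A|<N$, and so $P(S\setminus A)\ge\delta$. By Lemma 3, the second condition in the definition of $A$ fails with probability at most $\delta/2$. This proves (2).

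By (2), there is a $w=2^k\le4\cdot2^\ell$ such that, with probability at least $\delta/(8\ell)$, the sample lies in $S$ and has at least $m=h/(64\ell w)$ $w$-surprises. Since $2^\ell\le3\log n$,
$$\ell\,2^\ell\log(2\ell/\delta)=O\big(\log^2(n)\log(2/\delta)\big)=O(h/C).\tag{3}$$
Hence Lemma 6 applies if $C$ is large enough. It yields a chain model $Q$ that is $(\delta/(384\ell),\,2^{-h/(2^{21}\ell)})$-spread on $S$. By Lemma 1(a) and (3),
$$R_{\delta/(768\ell)}(Q,S)\ge\frac{\delta}{768\ell}\,2^{h/(2^{21}\ell)}\ge2^{h/(2^{22}\ell)}.$$
Lemma 2 and Lemma 1(c) now give part (a).

For part (b), note that $W\le2^{K+1}\sigma_1$. By (2), with probability at least $\delta/2$, the sample lies in $S$ and has at least $h/(128\cdot2^\ell)$ $1$-surprises. By (3), Lemma 6 applies with $w=1$. It gives a block cube of dimension at least $h/2^{22+\ell}$ of which a fraction of at least $\delta/96$ lies in $S$. Since $2^\ell=\log(4n/h)$, the proof is complete. ∎

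### 4.2. Nested Choices Separate Trees from Paths

In our example, a sample makes a few choices from a very large set. Each choice enables several further choices from smaller sets, and so on. Every level carries about the same amount of information, and a path can keep only a constant number of levels' worth of it.

*Proof of Theorem 2.* Let $t=\lfloor n/(2b^L4^{b^L})\rfloor\ge b$, let $M=tb^L$, and let $w_i=b^i$. Consider the forest with $t2^{w_L}$ roots of height $L$ in which each node of height $i+1$ has $b2^{w_i}$ children of height $i$, for $0\le i<L$. It has at most $2M4^{b^L}\le n$ nodes, which we use as positions. We write $\mathrm{ht}(v)$ for the height of $v$ and call $w(v)=w_{\mathrm{ht}(v)}$ its *weight*.

Let $S$ consist of all sets $x$ of nodes such that

- $x$ contains the parent of each of its non-root nodes, and
- every antichain in $x$ has a total weight of at most $16M$.

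Here, an antichain is a set of nodes none of which is an ancestor of another. Positions outside of the forest are $0$. A set $x\in S$ has at most $16M/b^i$ nodes of height $i$. Hence
$$\sum_{v\in x}(\mathrm{ht}(v)+1)=O(M)\qquad\text{and}\qquad b\cdot|\{v\in x:\mathrm{ht}(v)\ge1\}|=O(M).\tag{4}$$

*The tree model.* In a sample $X$ of $P$, a node $v$ is included with probability $2^{-w(v)}$ if it is a root or its parent is included. Otherwise, it is excluded.

Condition on a node being included, and let $G_j$ count its included descendants $j$ generations below it, with $G_0=1$. Given $G_j$, the variable $G_{j+1}$ is binomial with mean $bG_j$. Say that step $j$ fails if $G_{j+1}$ is less than $1-2^{-j-2}$ times this mean. As long as no step has failed, $G_j\ge b^j/2$. By the Chernoff bound, the probability that some step fails is at most
$$\sum_{j\ge0}\exp\Big(-\frac b{64}\Big(\frac b4\Big)^j\Big)\le2e^{-b/64}\le\frac1{16(L+1)}.$$
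The same argument applies to a virtual parent of all roots, whose first generation has mean $t\ge b$. Thus, with probability at least $31/32$, the sample has at least $M/(2w_i)$ nodes of each height $i$. In this case, $P(X)\le2^{-(L+1)M/2}$.

Call $v\in X$ *poor* if its subtree contains fewer than $w(v)/2$ included nodes of height $0$. Each height has an expected included weight of $M$. By the bound above, the expected total weight of the poor nodes is at most $M/16$.

The weight of any antichain in $X$ is at most twice the number of included nodes of height $0$ plus the total weight of the poor nodes. This quantity has an expectation of at most $3M$. By Markov's inequality, $X\in S$ with probability at least $13/16$.

Overall, $P$ is $(3/4,\,2^{-(L+1)M/2})$-spread on $S$. Lemma 1(a) yields
$$\log N\ge(L+1)M/2-2\ge LM/2\ge n/(8\cdot4^{b^L}).$$

*Path models.* By Lemma 1(b), it remains to prove for every path model $Q$ that
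$$\sum_{x\in S}\sqrt{Q(x)}\le2^{O(M)}.\tag{5}$$

Number the positions $1,\dots,n$ along the path, and let $x_0=0$. Let $\alpha_i$ be the probability of a $1$ at position $i$ after a $0$, and let $\Lambda=\sum_i\alpha_i$. By continuity, we may assume that all $\alpha_i$ are positive. Let
$$a(v)=\sum_{i\le v}2^{i-v-1}\alpha_i .$$
Then $a(v)\le1$ and $\sum_va(v)\le\Lambda$.

Fix $x\in S$. A *run* is a maximal interval of ones of $x$. Its *head* is the first of its nodes of largest height. Let $H$ be the set of heads. A run $J$ with head $v$ satisfies $\alpha_{\min J}\le2^{|J|}a(v)$. All but at most $2|x|$ positions $i$ have $x_{i-1}=x_i=0$, and each of these contributes a factor of $1-\alpha_i\le e^{-\alpha_i}$ to $Q(x)$. By (4),
$$Q(x)\le2^{O(M)}e^{-\Lambda}\prod_{v\in H}a(v).\tag{6}$$

For a node $v$, let $p(v)$ be the minimum of $1$ and the sum of $a$ over the subtree of $v$. Let $\rho(v)=p(v)/p(\mathrm{parent}(v))\le1$, where the denominator is $1$ for a root. Then $a(v)\le p(v)$, and $p(v)$ is the product of $\rho$ over $v$ and its ancestors.

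Let $H_0$ be the set of heads that have no head as a proper descendant. For every $v\in H\setminus H_0$, the factor $\rho(v)$ occurs at least twice in $\prod_{u\in H}p(u)$. Hence
$$\prod_{v\in H}\sqrt{a(v)}\le\prod_{v\in H\setminus H_0}\rho(v).$$

Define $g(v)=2^{-\mathrm{ht}(v)-2}\rho(v)+2^{-w(v)}$, which does not depend on $x$. For $v\in H\setminus H_0$, we use $\rho(v)\le2^{\mathrm{ht}(v)+2}g(v)$. For $v\in H_0$, we use $1\le2^{w(v)}g(v)$. Since $H_0$ is an antichain in $x$, we obtain from (4) and (6) that
$$\sqrt{Q(x)}\le2^{O(M)}e^{-\Lambda/2}\prod_{v\in H}g(v).\tag{7}$$

Let $\Gamma$ consist of all roots and all children of nodes of $x$. We claim that
$$\sum_{v\in\Gamma}g(v)\le\Lambda/2+O(M).\tag{8}$$
The terms $2^{-w(v)}$ sum to $t$ over the roots and to $b$ over the children of any node. By (4), their total is $O(M)$. If $p(u)<1$, then $\rho$ sums to at most $1$ over the children of $u$, so such children contribute at most $|x|$ in total. All remaining nodes have $\rho(v)=p(v)$, and these values sum to at most $\Lambda$ on each height. They contribute at most $\sum_{i\ge0}2^{-i-2}\Lambda=\Lambda/2$. This proves (8).

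Finally, consider the following random procedure, which does not depend on $x$. It starts with the empty set and runs through rounds $i=L,\dots,0$. In round $i$, it considers each node $v$ of height $i$ that is a root or whose parent is in the set at the start of the round. It selects $v$ independently with probability $g(v)/(1+g(v))$. For each selected $v$, it adds the positions in $[v-j,v+j']$, where the pair $j,j'\ge0$ is chosen with probability $2^{-j-j'-2}$.

Suppose that before round $i$, exactly the heads of height above $i$ were selected, and that each of them added its run. Then the current set is a subset of $x$ that contains all nodes of $x$ of height above $i$. Thus, round $i$ considers exactly the nodes of $\Gamma$ of height $i$. By (8), the procedure therefore outputs $x$ with probability at least
$$4^{-|x|}\prod_{v\in H}g(v)\prod_{v\in\Gamma}\frac1{1+g(v)}\ge2^{-O(M)}e^{-\Lambda/2}\prod_{v\in H}g(v).$$
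By (7), this is at least $2^{-O(M)}\sqrt{Q(x)}$. Summing over $x\in S$ proves (5). ∎

### 4.3. Path Models in Lattices

Let $\Pi$ be a finite nonempty partial order. Disjoint sets $A_1,\dots,A_k\subseteq\Pi$ are *mutually incomparable* if no two elements from different sets are comparable. Let $\Phi$ be the maximum of $\sum_i\log(|A_i|+1)$ over all such families. Note that $\log(|\Pi|+1)\le\Phi\le|\Pi|$. We write ${\downarrow}a$ and ${\uparrow}a$ for the sets of elements below and above $a$, both including $a$.

The next lemma collects elements that lie above exactly one member of a chosen set. A deterministic form of this device appears in [11].

**Lemma 7.** *Consider a subset of $\Pi$ with $m\ge1$ elements. Let $d=\max_a\min\{|{\downarrow}a|,|{\uparrow}a|\}$, computed within this subset. Then*
$$\Phi\ge\frac{m\log(2d)}{168\,d}.$$

*Proof.* After reversing the order if necessary, a set $T$ of at least $m/2$ elements satisfies $|{\downarrow}a|\le d$. From now on, we work within $T$.

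Suppose that at least $m/4$ elements $z$ satisfy $|{\uparrow}z|\le\sqrt d$. They contain no chain of more than $\sqrt d$ elements. Repeatedly removing the minimal elements splits them into at most $\sqrt d$ antichains [16]. Using singletons, we get $\Phi\ge m/(4\sqrt d)$, which suffices because $\log(2d)\le2\sqrt d$.

Otherwise, at least $m/4$ elements $z$ satisfy $|{\uparrow}z|>\sqrt d$. Let $U$ contain each element of $T$ independently with probability $1/(2d)$. For $z\in U$, let
$$A_z=\{a\in T:{\downarrow}a\cap U=\{z\}\}.$$
These sets are mutually incomparable: if $a\in A_z$ and $a'\in A_{z'}$ satisfy $a\le a'$, then $z\in{\downarrow}a'\cap U$, and so $z=z'$.

Given $z\in U$, each element of ${\uparrow}z$ lies in $A_z$ with probability at least $1/2$. Thus $|A_z|\ge|{\uparrow}z|/4$ with probability at least $1/3$. If also $|{\uparrow}z|>\sqrt d$, then
$$\log(|A_z|+1)\ge\max\{1,\log(\sqrt d/4)\}\ge\log(2d)/7.$$
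Taking expectations gives $\Phi\ge\frac m4\cdot\frac1{2d}\cdot\frac13\cdot\frac{\log(2d)}7$. ∎

*Proof of Theorem 3.* By Section 2.4, we may regard $S$ as the family of downsets of a partial order $\Pi$ with at most $n$ elements. Undoing this identification preserves chain models.

*A model with $2^\Phi$ optima.* Let $A_1,\dots,A_k$ attain $\Phi$. Let $\hat A_i$ be the set of all $z$ with $a\le z\le a'$ for some $a,a'\in A_i$. These sets are again mutually incomparable. Let $D$ be the set of all elements that lie below an element of $\bigcup_iA_i$ but in no $\hat A_i$. Fix a linear extension of each $\hat A_i$, and choose a prefix $J_i$ of it.

We claim that $D\cup\bigcup_iJ_i$ is a downset. Let $z$ belong to it, and let $y<z$. If $y$ lies in no $\hat A_i$, then $y\in D$. If $y\in\hat A_i$, then $z$ lies above an element of $A_i$ and below an element of some $A_j$. This forces $j=i$. Hence $z\in J_i$, and so $y\in J_i$.

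Choosing the prefixes independently and uniformly gives a chain model that is uniform on at least $2^\Phi$ members of $S$. By Lemma 2, it is a path model.

*Counting all optima.* Following the viewpoint of Linial and Saks [14], we identify an unknown downset by membership queries. If $q$ queries always suffice, then $\log N\le q$.

Among the $m$ undecided elements, we query an element $a$ that attains $d$ in Lemma 7. A positive answer decides ${\downarrow}a$, and a negative answer decides ${\uparrow}a$. Thus, at least $d$ elements are decided.

For $j\ge0$, let phase $j$ consist of the queries made while $2^j\le m/(168\Phi)<2^{j+1}$. In this phase, Lemma 7 gives $d\ge2^j\log(2d)$. This implies $d\ge2^j$ and therefore $d\ge2^j(j+1)$. Hence, the phase has at most $168\Phi/(j+1)+1$ queries.

Only phases with $j+1\le\log(|\Pi|/\Phi)\le\Phi$ occur. After them, fewer than $168\Phi$ elements remain. Summing the harmonic series yields
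$$\log N=O\big(\Phi\,\ell(n/\Phi)\big).$$
Let $\kappa=(\log N)/\Phi\ge1$. Since $\ell(n/\Phi)\le\ell(n/\log N)+\log(1+\log\kappa)$, it follows that $\kappa=O(\ell(n/\log N))$. As $2^\Phi=N^{1/\kappa}$, the proof is complete. ∎

### 4.4. Bipartite Graphs without a Good Bivariate Model

Let $\Pi_0$ consist of one element. For $i\ge1$, let $D_i=2^{2^i}$, and let $\Pi_i$ be the partial order
$$e_0<B_1<e_1<B_2<\dots<B_{D_i}<e_{D_i},$$
where the $e_j$ are single elements and each *layer* $B_j$ consists of two mutually incomparable copies of $\Pi_{i-1}$.

Every downset other than $\emptyset$ and $\Pi_i$ has a unique *critical index* $j$, for which it contains $e_{j-1}$ but not $e_j$. The number $n_i$ of elements and the number $N_i$ of downsets satisfy $n_i=D_i(2n_{i-1}+1)+1$ and $N_i=D_iN_{i-1}^2+2$. By induction,
$$\log n_i\le2^{i+1}+2i-2\le3\cdot2^i,\qquad(i+1)2^i\le\log N_i\le(i+2)2^i-1.\tag{9}$$

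A random bit string $X$ indexed by the nodes of a tree $T$ is *Markov on $T$* if, for each node $u$, the components of $T-u$ are independent given $X_u$. A bivariate model is Markov on every tree that contains its forest. This remains true after conditioning on the values of some positions, because the probability of a string is still a product of factors for the nodes and edges.

**Lemma 8.** *Let $X$ be Markov on a tree $T$ whose nodes include the elements of $\Pi_i$, and let $\theta>0$. Assume that $\Pr[X_c=0,\,X_{c'}=1]<\theta^2/4$ for all $c<c'$ in $\Pi_i$. Call a downset heavy if the restriction of $X$ to $\Pi_i$ equals it with probability at least $\theta$. Then there are at most $f_i=16^{2^i}/4$ heavy downsets.*

*Proof.* We use induction on $i$. The case $i=0$ is trivial.

The restriction of a heavy downset to a copy of $\Pi_{i-1}$ is heavy for this copy. Thus, each critical index belongs to at most $f_{i-1}^2$ heavy downsets. We use this bound for the smallest and the largest critical index that occur. Let $y^-$ and $y^+$ be heavy downsets with these two indices.

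Now let $j$ lie strictly between them, and let $e=e_{j-1}$ and $e'=e_j$. Then $y^-_e=0$ and $y^+_{e'}=1$. Let $e=u_0,u_1,\dots,u_k=e'$ be the path in $T$. For $a\in B_j$, let $\iota(a)$ be the index of the path node closest to $a$.

We claim that no heavy downset $x$ has elements $a,a'\in B_j$ with
$$x_a=0,\qquad x_{a'}=1,\qquad\iota(a)\le\iota(a').$$
Suppose otherwise, and let $u=u_{\iota(a)}$. Assign to each of $x$, $y^-$, and $y^+$ a value of $X_u$ that occurs jointly with it with probability at least $\theta/2$. Two of the three downsets get the same value $s$. We choose a pair $c<c'$ as follows.

- If they are $y^-$ and $x$, let $(c,c')=(e,a')$.
- If they are $x$ and $y^+$, let $(c,c')=(a,e')$.
- If they are $y^-$ and $y^+$, let $(c,c')=(e,e')$.

In each case, the first downset is $0$ at $c$, the second is $1$ at $c'$, and $u$ lies on the path from $c$ to $c'$ in $T$. The Markov property gives
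$$\Pr[X_c=0,\,X_{c'}=1]\ge\frac{\Pr[X_c=0,\,X_u=s]\,\Pr[X_{c'}=1,\,X_u=s]}{\Pr[X_u=s]}\ge\frac{\theta^2}4,$$
which is a contradiction.

Hence, on $B_j$, every heavy downset is a prefix of a fixed ordering of $B_j$ by $\iota$. At most $|B_j|+1$ heavy downsets thus have critical index $j$. Including $\emptyset$ and $\Pi_i$, there are at most $2f_{i-1}^2+n_i+1$ heavy downsets. We have $2f_{i-1}^2=f_i/2$, and $n_i+1\le f_i/2$ by (9). ∎

Lemma 8 requires a model that almost never makes a mistake. Taking many copies removes this requirement.

*Proof of Theorem 4.* Let $t=\lfloor n/(2n_L)\rfloor$, and let $\Pi$ consist of $t$ mutually incomparable copies of $\Pi_L$. Since $2^L\le\sqrt{\log n}$, it follows from (9) that $n_L$ and $N_L$ are $n^{o(1)}$ and that $t=n^{1-o(1)}$, uniformly in $L$.

The graph has two vertices $a$ and $\bar a$ for each $a\in\Pi$, and it has an edge $\{a,\bar c\}$ whenever $a\le c$. We add isolated vertices to obtain $n$ vertices.

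Every cover contains a vertex from each pair $\{a,\bar a\}$. A set with exactly one vertex from each pair is a cover if and only if its unbarred vertices form a downset. Thus, the minimum vertex covers correspond to the downsets of $\Pi$. In particular, $N=N_L^t$ and $\log N\ge t\ge n/(4\cdot8^{2^L})$.

Let $X$ be a sample of a bivariate model $P$. We reveal its unbarred bits in $t$ steps, one copy of $\Pi_L$ at a time. Let $\theta=N_L^{-2}$ and $s=t/(L+2)$. In the following two definitions, probabilities are conditional on the earlier steps.

- A step is *unsafe* if its outcome fails to be a downset with probability at least $\theta^2/4$.
- A step is *light* if its outcome is a downset of probability less than $\theta$.

Whether a step is unsafe is known before it is made. Hence, the probability that $X\in S$ and at least $s$ steps are unsafe is at most
$$(1-\theta^2/4)^s\le\exp\big(-n^{1-o(1)}\big).$$
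Each step is light with a conditional probability of at most $\theta N_L=1/N_L$. By a union bound and (9), the probability of at least $s$ light steps is at most $2^tN_L^{-s}\le2^{-t/3}$. For large $n$, these two bounds sum to less than $2^{-\sqrt n}$.

Let $A$ be the set of all $x\in S$ of positive probability for which fewer than $2s$ steps are unsafe or light. We have shown that $P(S\setminus A)<\delta$.

An element of $A$ can be reconstructed step by step from the set of its unsafe or light steps, the outcomes of these steps, and, for each other step, an index into the list of conditionally heavy downsets. By Lemma 8, each such list has at most $f_L$ entries. Using (9), we conclude that
$$R_\delta(P,S)\le|A|\le2^t\,N_L^{2s}\,f_L^{\,t}\le2^{7t2^L}\le N^{7/(L+1)}.\qquad∎$$

## 5. Conclusion

We studied how many optima a bivariate model over bit strings can represent. At inverse-polynomial rates, we showed that

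- path models have exponential reach exactly when tree models do, and an EBOM-like block cube always witnesses this;
- for a reach of at least $2^{\omega(\log^3n)}$, replacing a tree by a path costs a factor of $(\log\log n)^{1-o(1)}$ in the exponent in the worst case; and
- of $N$ minimum vertex covers of a bipartite graph, both paths and trees reach $N^{\Theta(1/\log\log n)}$ in the worst case.

A factor of order $\log\log\log\log n$ remains between the exponents in Theorems 1 and 2.

For future work, the main question is how much of the available reach an actual update rule attains. Theorems 3 and 4 provide a benchmark for such an analysis on bipartite graphs: an ideal model cannot be expected in general, but an exponential reach is available whenever there are exponentially many covers. It would also be interesting to consider larger alphabets, since Lemmas 6 and 8 both rely on the variables being binary.

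## References

[1] S. Baluja, S. Davies. Using optimal dependency-trees for combinatorial optimization: Learning the structure of the search space. In *Proc. of ICML'97*, 1997, 30–38.

[2] G. Birkhoff. Rings of sets. *Duke Mathematical Journal* 3 (1937), 443–454.

[3] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23 (1952), 493–507.

[4] C. K. Chow, C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* 14 (1968), 462–467.

[5] J. S. De Bonet, C. L. Isbell Jr., P. Viola. MIMIC: Finding optima by estimating probability densities. In *Proc. of NIPS'96*, 1996, 424–430.

[6] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51 (1950), 161–166.

[7] B. Doerr, M. S. Krejca. Bivariate estimation-of-distribution algorithms can find an exponential number of optima. *Theoretical Computer Science* (2023), 114074. arXiv:2310.04042.

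[8] B. Doerr, F. Neumann. A survey on recent progress in the theory of evolutionary algorithms for discrete optimization. arXiv:2006.16709.

[9] A. L. Dulmage, N. S. Mendelsohn. Coverings of bipartite graphs. *Canadian Journal of Mathematics* 10 (1958), 517–534.

[10] W. Evans, C. Kenyon, Y. Peres, L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability* 10 (2000), 410–433.

[11] J. Fox, H. T. Pham. A multipartite analogue of Dilworth's theorem. arXiv:2401.00827.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

[13] P. K. Lehre, P. T. H. Nguyen. On the limitations of the univariate marginal distribution algorithm to deception and where bivariate EDAs might help. In *Proc. of FOGA'19*, 2019, 154–168.

[14] N. Linial, M. Saks. Searching ordered structures. *Journal of Algorithms* 6 (1985), 86–103.

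[15] C. Meek. Finding a path is harder than finding a tree. *Journal of Artificial Intelligence Research* 15 (2001), 383–389.

[16] L. Mirsky. A dual of Dilworth's decomposition theorem. *American Mathematical Monthly* 78 (1971), 876–877.

[17] M. Pelikan, H. Mühlenbein. The bivariate marginal distribution algorithm. In *Advances in Soft Computing*, Springer, 1999, 521–535.

[18] M. Wild. Compression with wildcards: The maximum anticliques of König–Egerváry graphs. arXiv:2611.26786.
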